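\documentclass[oneside,english]{amsart}
\usepackage{geometry,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\co}{co}

\begin{document}

\title[Averaging optimal values and reachable sets]{The Averaging Error of Optimal Values and Reachable Sets in Smooth Multi-Frequency Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a logarithmic factor, the worst-case error in the optimal value when a control system with $m\ge2$ rationally independent frequencies $\omega$ is replaced by its average. For systems that are $C^2$ in the state and in the phases, with a $C^2$ terminal payoff, this error is
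$\max_{k\ne0}\min\{|k|^{-2},\e/(|k||k\cdot\omega|)\}$,
which is $\e^{2/m+o(1)}$ for almost every $\omega$. For $m\ge3$ and almost every $\omega$ the reachable sets converge with the same exponent. For $m\ge4$ and badly approximable $\omega$ the worst-case order is exactly $\e^{2/m}$. The upper bounds follow from new estimates for moving averages of smooth differential inclusions with arbitrary time dependence. The lower bound disproves an $O(\e)$ estimate stated by Bright for such systems.
\end{abstract}

\maketitle

\section{Introduction}

Averaging replaces a rapidly oscillating control system by a time-independent differential inclusion. Its error is usually measured by the Hausdorff distance between the two solution sets. Often, however, the averaged inclusion is used to compute an optimal value or a reachable set, and these depend only on the endpoints of the solutions. In this paper we show that, for smooth systems, endpoints satisfy better estimates than whole trajectories, and we find the order of their error.

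We consider the system
\begin{equation}\label{eq:sys}
\dot x=g(\omega t/\e,x,u),\qquad u\in U,\quad x(0)=x_0,\quad t\in[0,1],
\end{equation}
where $g(\theta,x,u)$ depends on $m\ge2$ phases $\theta\in\T^m=\R^m/\Z^m$, and the entries of $\omega$ are rationally independent. Its average is the chattering limit
\begin{equation}\label{eq:avg}
\dot y\in\bar G(y)=\int_{\T^m}\co g(\theta,y,U)\,d\theta,\qquad y(0)=x_0,
\end{equation}
with the integral taken in the sense of Aumann. A special case, studied by Bright \cite{Br}, is
\begin{equation}\label{eq:sum}
g(\theta,x,u)=g_1(\theta_1,x,u)+\dots+g_m(\theta_m,x,u).
\end{equation}
Let $R_\e$ and $\bar R$ be the closed reachable sets of \eqref{eq:sys} and \eqref{eq:avg} at time $1$. Let $V_\e$ and $\bar V$ be the maxima of a payoff $\varphi$ over these sets. We assume that $U$ is compact, and that $g$ has bounded derivatives up to second order in $x$ and in $\theta$. We assume no controllability, no commutativity of the vector fields, and no uniqueness or regularity of optimal controls.

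Our main result identifies the error in the optimal value with
\begin{equation}\label{eq:E}
E_\omega(\e)=\max_{k\in\Z^m\setminus\{0\}}\min\left\{\frac1{|k|^2},\ \frac{\e}{|k|\,|k\cdot\omega|}\right\}.
\end{equation}
For every such system and every $C^2$ payoff, Theorem \ref{thm:value} gives
\[
|V_\e-\bar V|\le C\,E_\omega(\e)\log^{3/2}\bigl(2/E_\omega(\e)\bigr),
\]
with $C$ independent of $\omega$ and $\e$. Theorem \ref{thm:lower} provides one analytic system of the form \eqref{eq:sum}, and one quadratic payoff, for which $V_\e-\bar V\ge E_\omega(\e)/36$ for all $\omega$ and all $\e$. For almost every $\omega$ the sharp exponent is therefore $2/m$.

Reachable sets are harder to estimate, since their Hausdorff distance is tested by payoffs that are only Lipschitz. Suppose that, for some $c_\omega>0$,
\begin{equation}\label{eq:dioph}
|k\cdot\omega|\ge c_\omega|k|^{-\tau}\qquad\text{for all }k\in\Z^m\setminus\{0\}.
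\end{equation}
Theorem \ref{thm:reach} gives $d_H(R_\e,\bar R)=O(\e^{2/(\tau+1)})$ for $\tau>2$, and the same bound times a logarithm for $\tau=2$. Since $\tau\ge m-1$, this covers all Diophantine vectors with $m\ge3$. The exponent cannot be improved unless $\tau$ can be lowered. For $m=2$ and $\tau<2$ we obtain $O(\e^{4/(\tau+4)})$, and we do not know whether this is optimal. Nor do we know whether the logarithms are needed.

For one frequency, the solution sets are within $O(\e)$ of each other; see Plotnikov \cite{Pl}, Bombrun and Pomet \cite{BP}, and the survey \cite{GS}. Building on Artstein \cite{Ar}, Bright \cite[Lemma 3.3]{Br} proved that a moving average over a window of length $T$ moves the solution set by $O(T)$. Iterating this estimate, he obtained $O(\e)$ for Minkowski sums of periodic inclusions.

Theorem 5.2 of \cite{Br} asserts the same order for \eqref{eq:sum}, where the terms share one control. Our lower bound shows that this assertion fails for $m\ge3$, and also for $m=2$ unless $\omega_1/\omega_2$ is badly approximable. The gap is in the proof of \cite[Theorem 4.8]{Br}, which bounds the distance between two sets by the distances between their coordinate projections. In the remaining case we recover the asserted order for optimal values, up to a logarithmic factor.

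We retain the iterated moving averages of \cite{Br} and improve the estimate of each step. Suppose a smooth inclusion is already within $\gamma$ of a time-independent one. We show that a further moving average changes its reachable set by $O((\gamma T)^{2/3})$, and the optimal value of a $C^2$ payoff by $O(T\sqrt{\gamma\log(1/\gamma)})$. Neither bound holds for solution sets. The term of order $T$ is an integral of a Poisson bracket, and optimality forces this bracket to be small. This is a quantitative form of the necessary condition of Goh \cite{Goh}. A gain in accuracy for endpoints is known in a different problem, the time discretization of systems with commuting controlled fields; see Veliov \cite{Ve}.

The paper is organized as follows. Section \ref{sec:not} fixes the assumptions and collects standard facts. Section \ref{sec:key} proves the key lemma. Section \ref{sec:inc} derives bounds for general inclusions and examines their tightness. Section \ref{sec:app} treats multi-frequency control systems.

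\section{Notations and Assumptions}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm and the operator norm, except that $|k|=\max_i|k_i|$ for $k\in\Z^m$. The Hausdorff distance is $d_H$, and $\|\cdot\|_p$ is the $L^p$ norm. Unless stated otherwise, constants $C$ and the constants in $O(\cdot)$ depend only on the dimension $d$ and on the bound $M\ge1$ below.

Let $\cF_M$ be the set of $C^1$ vector fields $f$ on $\R^d$ for which $|f|$, $|Df|$ and the Lipschitz constant of $Df$ are at most $M$. It is convex, and compact in $C^1_{\rm loc}$.

\begin{assumption}\label{ass:F}
The mapping $F:\R\times\R^d\rightrightarrows\R^d$ has the form $F(t,x)=\{f(x):f\in\cF(t)\}$, where $\cF(t)$ is a non-empty closed convex subset of $\cF_M$ depending measurably on $t$.
\end{assumption}

The convexified velocity sets of a control system with bounded $C^2$ vector fields have this form. By measurable selection, so do Aumann averages of such mappings. By the relaxation theorem, convexification does not change the closure of the reachable set \cite{AC}.

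We denote by $R(F)$ the reachable set at time $1$ of $\dot x\in F(t,x)$, $x(0)=x_0$. A \emph{payoff} is a $C^2$ function $\varphi$ with $|\nabla\varphi|\le1$, and $V(F)=\max_{R(F)}\varphi$. Smoothing distance functions shows that
\begin{equation}\label{eq:dual}
d_H(R(F_1),R(F_2))=\sup_\varphi|V(F_1)-V(F_2)|.
\end{equation}
We use Filippov's theorem \cite{AC} in the following form. For every absolutely continuous $y$ with $y(0)=x_0$ there is a solution $x$ with
\begin{equation}\label{eq:fil}
\|x-y\|_\infty\le e^M\int_0^1d\bigl(\dot y(t),F(t,y(t))\bigr)\,dt.
\end{equation}

Our proofs work with smooth Hamiltonians. We write $z=(x,p)$, let $\nabla$ act on $z$, and set
\[
J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad Z=\{(x,p):|p|\le2e^M\}.
\]
Fix $0<\kappa\le1$. A smooth function $K(t,z)=K^0(t,z)+\frac\kappa2|p|^2$ is \emph{admissible} if $K^0$ is convex in $p$ and
\[
|K^0_p|\le M,\qquad |K^0|,\,|K^0_x|\le M(1+|p|),\qquad\nabla^2K^0\ge-M(2+|p|)I.
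\]
On $Z$ we then have $|K|,|\nabla K|\le C$ and $\nabla^2K\ge-C_0I$, with constants independent of $\kappa$. Let $L$ be the Legendre transform of $K$ in $p$, and set
\[
V[K]=\sup\Bigl\{\varphi(x(1))-\int_0^1L(t,x,\dot x)\,dt:\ x(0)=x_0\Bigr\}.
\]

\begin{lem}\label{lem:classical}
Let $K$ be admissible.
\begin{enumerate}
\item The supremum is attained. Each maximizer lifts to a solution of $\dot z=J\nabla K(t,z)$ with $p(1)=\nabla\varphi(x(1))$. This solution stays in $Z$, and we call it an optimal arc.
\item Along an optimal arc, with $A(t)=\nabla^2K(t,z(t))$, the Riccati equation
\begin{equation}\label{eq:ric}
\dot P+Y^{\top}AY=0,\qquad Y=\begin{pmatrix}I\\P\end{pmatrix},
\end{equation}
has a symmetric solution on $(0,1)$.
\item If $K_\ell$ is a smooth family of admissible Hamiltonians, then $V[K_\ell]$ is locally Lipschitz in $\ell$. For almost every $\ell$,
\[
\frac d{d\ell}V[K_\ell]=\int_0^1\partial_\ell K_\ell(t,z(t))\,dt,
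\]
where $z$ is any optimal arc of $K_\ell$. In particular, for admissible $K_0$ and $K_1$,
\begin{equation}\label{eq:comp}
|V[K_1]-V[K_0]|\le\sup_{[0,1]\times Z}|K_1-K_0|.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
The function $L(t,x,v)$ is smooth, has $L_{vv}>0$ and quadratic growth in $v$, and satisfies $|L_x|+|L_v|\le C_\kappa(1+|v|)$. Tonelli's existence theorem and the Euler--Lagrange and transversality conditions therefore apply \cite{Ce}. The bound on $p$ follows from $|\dot p|\le M(1+|p|)$.

By Jacobi's necessary condition, no point of $(0,1)$ is conjugate to $0$. Hence the linearized flow carries the subspace $\{\delta x=0\}$ to the graph of a symmetric matrix $P(t)$, which solves \eqref{eq:ric}.

The maximizers are uniformly bounded in $C^1$, so $V[K_\ell]$ is a maximum of locally equi-Lipschitz smooth functions of $\ell$. Where it is differentiable, its derivative is that of any function attaining the maximum, and $\partial_\ell L=-\partial_\ell K_\ell$. Linear interpolation gives \eqref{eq:comp}.
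\end{proof}

Let $h_F(t,z)=\max\{p\cdot v:v\in F(t,x)\}$, and let $\chi_\kappa$ be a standard mollifier of radius $\kappa$ in $(t,z)$.

\begin{lem}\label{lem:smooth}
Suppose $F$ satisfies Assumption \ref{ass:F}. Then $H_F=h_F*\chi_\kappa+\frac\kappa2|p|^2$ is admissible, and $V[H_F]\to V(F)$ as $\kappa\to0$. If $F$ is time-independent, then $V[H_F]=V(F)+O(\kappa)$.
\end{lem}

\begin{proof}
Admissibility holds because $h_F$ is a maximum of functions $p\cdot f(x)$ with $f\in\cF_M$. Let $F^\kappa$ be the corresponding mollification of $F$ in $(t,x)$. Then $|h_F*\chi_\kappa-h_{F^\kappa}|\le M\kappa$, so $L$ differs from $d(v,F^\kappa(t,x))^2/(2\kappa)$ by at most $M\kappa$. By \eqref{eq:fil}, $V[H_F]=V(F^\kappa)+O(\kappa)$. Finally,
\[
\int_0^1\sup_{|x-x_0|\le M}d_H(F^\kappa(t,x),F(t,x))\,dt
\]
tends to zero, and it is $O(\kappa)$ in the time-independent case. Apply \eqref{eq:fil} again.
\end{proof}

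\section{Key Lemma}\label{sec:key}

In this section we estimate the effect of one moving average on the endpoints of an inclusion that is close to a time-independent one.

\begin{defn}
For $T>0$ we set $F_T(t,x)=\frac1{2T}\int_{-T}^TF(t+s,x)\,ds$.
\end{defn}

\begin{lem}[Key lemma]\label{lem:key}
Suppose $F(t,x)$ and a time-independent mapping $\bar F(x)$ satisfy Assumption \ref{ass:F}. Let $\gamma,T>0$, and suppose that $d_H(F(t,x),\bar F(x))\le\gamma$ for all $t$ and $x$. Then
\begin{equation}\label{eq:key1}
d_H(R(F),R(F_T))\le C\min\{T,(\gamma T)^{2/3}\}.
\end{equation}
If the payoff satisfies $|\nabla^2\varphi|\le1$, then
\begin{equation}\label{eq:key2}
|V(F)-V(F_T)|\le CT\sqrt{\gamma\log(2+1/\gamma)}.
\end{equation}
\end{lem}

We prove the lemma by differentiating the value with respect to the length of the window. Write $H=H_F$, and for $\ell\ge0$ set
\[
H_\ell^\pm(t,z)=\frac12\int_{-1}^1(1\pm s)H(t+\ell s,z)\,ds,\qquad
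H_\ell=\frac{H_\ell^++H_\ell^-}2,\qquad\Phi_\ell=\frac{H_\ell^+-H_\ell^-}2.
\]
The functions $H_\ell^\pm$ and $H_\ell$ are admissible, $H_0=H_F$, and $H_T=H_{F_T}$. Moreover $\partial_\ell H_\ell=\partial_t\Phi_\ell$. Along any smooth curve $z(t)$ we therefore have
\begin{equation}\label{eq:parts}
\int_0^1\partial_\ell H_\ell(t,z(t))\,dt=\bigl[\Phi_\ell(t,z(t))\bigr]_0^1-\int_0^1\nabla\Phi_\ell\cdot\dot z\,dt.
\end{equation}
The task is to show that the last integral is small on optimal arcs.

Optimality enters through the following lemma. It is a form of the classical bound on the rotation of a monotone curve of Lagrangian subspaces; see Arnold \cite{Arn} and Agrachev \cite{Ag}.

\begin{lem}\label{lem:frame}
Let $A(t)\ge-C_0I$ be a bounded measurable symmetric $2n\times2n$ matrix. Suppose \eqref{eq:ric} has a symmetric solution $P$ on $(0,1)$, and let $\Pi(t)$ be the orthogonal projection onto the graph of $P(t)$. Then
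\[
\int_0^1\Bigl(\tr\bigl(\Pi(A+C_0I)\bigr)+|\dot\Pi|\Bigr)dt\le C(n,C_0).
\]
Moreover $J\Pi+\Pi J=J$, and for all vectors $v,w$,
\begin{equation}\label{eq:lag}
Jv\cdot w=J\Pi v\cdot w-J\Pi w\cdot v,\qquad|Jv\cdot w|\le|\Pi v||w|+|v||\Pi w|.
\end{equation}
\end{lem}

\begin{proof}
Since $P$ is symmetric, $J$ maps its graph onto the orthogonal complement. This gives $J\Pi=(I-\Pi)J$ and \eqref{eq:lag}. Since $\Pi=Y(I+P^2)^{-1}Y^\top$,
\[
\frac d{dt}\tr\arctan P=\tr\bigl((I+P^2)^{-1}\dot P\bigr)=-\tr(\Pi A).
\]
As $|\tr\arctan P|\le n\pi/2$, the non-negative function $\tr(\Pi(A+C_0I))$ has integral at most $n(\pi+C_0)$.

The graph of $P$ is transported by $\dot\zeta=JA\zeta$. Hence $\dot\Pi$ is the sum of $(I-\Pi)JA\Pi=J\Pi A\Pi$ and its transpose. Thus $|\dot\Pi|\le2\tr(\Pi(A+C_0I))+2C_0$.
\end{proof}

In the next two lemmas we assume the hypotheses of Lemma \ref{lem:key}, with $\kappa\le\gamma\le1/2$. The time-independent Hamiltonian $Q=h_{\bar F}*\chi_\gamma+\frac\kappa2|p|^2$ is admissible, and on $Z$,
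\begin{equation}\label{eq:close}
|H-Q|+|H_\ell^\pm-Q|+|\Phi_\ell|\le C\gamma,\qquad|\nabla^2Q|\le C/\gamma.
\end{equation}
We introduce the smoothed maximum
\[
W_\ell=\gamma\log\tfrac13\bigl(e^{H_\ell^+/\gamma}+e^{H_\ell^-/\gamma}+e^{Q/\gamma}\bigr).
\]
Denote its three arguments by $G_i$, and let $w_i=e^{G_i/\gamma}/\sum_je^{G_j/\gamma}$. Then $\nabla W_\ell=\sum w_i\nabla G_i$ and
\begin{equation}\label{eq:soft}
\nabla^2W_\ell=\sum_iw_i\nabla^2G_i+\frac1\gamma\sum_{i<j}w_iw_j\nabla(G_i-G_j)\otimes\nabla(G_i-G_j).
\end{equation}
It follows that $W_\ell$ is admissible. On $Z$ we have $|W_\ell-Q|\le C\gamma$ and $w_i\ge1/C$.

Mixing a fraction $\alpha$ of $W_\ell$ into $H_\ell$ changes the value by only $O(\alpha\gamma)$. In exchange, Lemma \ref{lem:frame} controls the last term of \eqref{eq:soft}.

\begin{lem}\label{lem:lip}
Let $0<\alpha\le1$, and let $z$ be an optimal arc of $K=(1-\alpha)H_\ell+\alpha W_\ell$. Then
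\[
\int_0^1|\nabla\Phi_\ell\cdot\dot z|\,dt\le C\sqrt{\gamma/\alpha}.
\]
\end{lem}

\begin{proof}
Along the arc, set
\[
q=\nabla Q,\qquad k_\pm=\nabla(H_\ell^\pm-Q),\qquad S=\nabla^2Q+C_0I\ge0,\qquad|v|_S^2=Sv\cdot v.
\]
The vectors $q$ and $k_\pm$ are bounded by $C$. We have $\dot z=J(q+e)$, where $e$ is a combination of $k_+$ and $k_-$ with coefficients in $[0,1]$. Since $2\nabla\Phi_\ell=k_+-k_-$, it suffices to estimate $\int|k_\pm\cdot\dot z|$.

By \eqref{eq:soft},
\[
\nabla^2K+C_0I\ge\frac\alpha C\Bigl(S+\frac1\gamma\sum_\pm k_\pm\otimes k_\pm\Bigr).
\]
Take $\Pi$ from Lemmas \ref{lem:classical} and \ref{lem:frame}, and put $\beta=|\Pi k_+|+|\Pi k_-|$. Then
\begin{equation}\label{eq:rho}
\int_0^1\rho\,dt\le\frac C\alpha,\qquad\text{where }\rho=1+|\dot\Pi|+\tr(\Pi S)+\frac{\beta^2}\gamma.
\end{equation}
In particular $\int\beta\le C\sqrt{\gamma/\alpha}$. By \eqref{eq:lag}, $|k_\pm\cdot Je|\le C\beta$. It remains to estimate $k_\pm\cdot Jq$.

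\emph{Step 1: bounds on variations.} Set $a=\Pi q$ and $\Theta=Ja\cdot q$. Then
\[
\dot\Theta=J\dot\Pi q\cdot q+\dot q\cdot(Ja-\Pi Jq).
\]
Since $Q$ is time-independent, $\dot q=S\dot z+O(1)$. From $J=J\Pi+\Pi J$ we get
\[
Ja-\Pi Jq=\dot z-r,\qquad r=\Pi J(2q+e)+J\Pi e.
\]
Now $|\Pi v|_S^2\le\tr(\Pi S)|v|^2$, $|S|\le C/\gamma$ and $|\Pi e|\le\beta$. Hence $|r|_S^2\le C\rho$, and
\[
\bigl|\dot\Theta-|\dot z|_S^2\bigr|\le\tfrac12|\dot z|_S^2+C\rho.
\]
As $\Theta$ is bounded, integration gives $\int|\dot z|_S^2\le C/\alpha$. We also have $|\dot a|\le C\rho+\sqrt{\tr(\Pi S)}\,|\dot z|_S$. Consequently
\begin{equation}\label{eq:mu}
\int_0^1\mu\,dt\le\frac C\alpha,\qquad\text{where }\mu=|\dot\Pi|+|\dot a|+|\dot\Theta|.
\end{equation}

\emph{Step 2: finite differences.} Let $s=\sqrt{\alpha\gamma}$. For $t\in[s,1-s]$ set
\[
D(t)=\beta(t)+\int_{t-s}^{t+s}\Bigl(\mu+\frac\beta s\Bigr).
\]
By \eqref{eq:rho} and \eqref{eq:mu}, the integral of $D$ over $[s,1-s]$ is at most $C\sqrt{\gamma/\alpha}$.

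Fix $t$, and use a prime for values at a time $t'$ with $|t'-t|\le s$. We have
\[
|\Pi(q'-q)|\le|a'-a|+C|\Pi'-\Pi|\le CD.
\]
By \eqref{eq:lag},
\begin{equation}\label{eq:qq}
Jq'\cdot q=J\Pi q'\cdot q-J\Pi q\cdot q'=\Theta-\Theta'+O(D)=O(D).
\end{equation}
Now let $t'$ be $t+s$ or $t-s$, and write
\[
z'-z=(t'-t)Jq+J\zeta,\qquad\zeta=\int_t^{t'}\bigl(q(\sigma)-q(t)+e(\sigma)\bigr)d\sigma.
\]
Then $|\zeta|\le Cs$ and $|\Pi\zeta|\le CsD$. Thus \eqref{eq:lag} and \eqref{eq:qq} give
\[
k_+\cdot(z'-z)=(t'-t)\,k_+\cdot Jq+O(sD),\qquad(q'-q)\cdot(z'-z)=O(sD).
\]

The Hessians of $H_\ell^+(t,\cdot)$ and $Q$ are bounded below on the convex set $Z$. Together with \eqref{eq:close}, this yields
\begin{align*}
(q+k_+)\cdot(z'-z)&\le H_\ell^+(t,z')-H_\ell^+(t,z)+Cs^2\\
&\le Q(z')-Q(z)+C\gamma\le q'\cdot(z'-z)+C\gamma.
\end{align*}
Using both choices of $t'$, we conclude that $|k_+\cdot Jq|\le C(\gamma/s+D)$. The same argument applies to $k_-$. We integrate this bound over $[s,1-s]$. The rest of $[0,1]$ contributes at most $Cs$, and the lemma follows.
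\end{proof}

When the payoff has a bounded Hessian, we can use variations of finite amplitude, and $W_\ell$ is not needed.

\begin{lem}\label{lem:C2}
Suppose $|\nabla^2\varphi|\le1$, and let $z=(x,p)$ be an optimal arc of $H_\ell$. Then
\[
\int_0^1|\nabla\Phi_\ell\cdot\dot z|\,dt\le C\sqrt{\gamma\log(1/\gamma)}.
\]
\end{lem}

\begin{proof}
We write $H^\pm$ for $H_\ell^\pm$, and evaluate its derivatives on the arc. Note that $\nabla\Phi_\ell\cdot\dot z=\frac12\nabla H^+\cdot J\nabla H^-$.

\emph{Step 1: a quadratic inequality.} The function $H^\pm(t,\cdot)-\frac\kappa2|p|^2$ is an average of translates of $h_F$, with shifts in $z$ of size at most $\kappa$. In each translate choose, measurably, a vector field that is maximizing at $z(t)$. Replace $\frac\kappa2|p|^2$ by its tangent at $p(t)$. This produces minorants of $H^\pm(t,\cdot)$ of the form
\[
\psi^\pm(t,x,p)=p\cdot f^\pm(t,x)+b^\pm(t,x),
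\]
whose values and gradients agree with those of $H^\pm$ at $z(t)$. The functions $f^\pm$ and $b^\pm$ are bounded in $C^{1,1}$ with respect to $x$. Also $|b^\pm|\le C\kappa$, and $d(f^\pm(t,x),\bar F(x))\le C\gamma$ for all $x$.

Let $X$ be the space of $c=(c_+,c_-)\in L^2([0,1],\R^2)$ with $\int(c_++c_-)=0$. For $c\in X$ with $\|c\|_\infty\le1/4$, define $x_c$ and $I(c)$ by
\begin{gather*}
\dot x_c=\sum_\pm(\tfrac12+c_\pm)f^\pm(t,x_c),\qquad x_c(0)=x_0,\\
I(c)=\varphi(x_c(1))+\int_0^1\sum_\pm(\tfrac12+c_\pm)b^\pm(t,x_c)\,dt.
\end{gather*}
For $c=0$ we recover the optimal arc. By \eqref{eq:comp} and Lemma \ref{lem:smooth},
\[
I(0)=V[H_\ell]\ge V[H_{\bar F}]-C\gamma\ge V(\bar F)-C\gamma.
\]
The change of time with derivative $1+c_++c_-$ maps $[0,1]$ onto itself. In the new time, the velocity of $x_c$ is a convex combination of $f^+$ and $f^-$, so it lies within $C\gamma$ of $\bar F(x_c)$. Hence \eqref{eq:fil} gives
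\begin{equation}\label{eq:nearopt}
I(c)\le V(\bar F)+C\gamma\le I(0)+C\gamma.
\end{equation}

We now expand $I(c)$. Put $\xi=x_c-x$ and
\[
w=(w_1,w_2),\qquad w_1(t)=\int_0^t\sum_\pm c_\pm H_x^\pm,\qquad w_2(t)=\int_0^t\sum_\pm c_\pm H_p^\pm.
\]
We use $\nabla\varphi(x(1))\cdot\xi(1)=\int(\dot p\cdot\xi+p\cdot\dot\xi)$, the equation for $\dot p$, and Taylor's formula for $\varphi$ and $\psi^\pm$. The result is
\[
I(c)-I(0)=\int_0^1\sum_\pm c_\pm H^\pm(t,z(t))\,dt+\int_0^1\dot w_1\cdot\xi\,dt+O\bigl(\|\xi\|_2^2+|\xi(1)|^2\bigr).
\]
Since $\dot\xi=\dot w_2+O(|\xi|)$, Gronwall's inequality gives
\[
\|\xi-w_2\|_\infty+\|\dot\xi-\dot w_2\|_2\le C\|w\|_2.
\]
After an integration by parts we may thus replace $\xi$ by $w_2$, with total error $O(\|w\|_2^2+|w(1)|^2)$.

Adding \eqref{eq:nearopt} for $c$ and $-c$ cancels the linear term. For a suitable constant $C_1$, the quadratic form
\[
\cB(c)=\int_0^1\bigl(\dot w_1\cdot w_2-C_1|w|^2\bigr)dt-C_1|w(1)|^2
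\]
therefore satisfies, by homogeneity,
\begin{equation}\label{eq:cube}
\cB(c)\le C\gamma\|c\|_\infty^2\qquad\text{for all bounded }c\in X.
\end{equation}
The bilinear form of $\cB$ is bounded by $C$ on $L^2$.

\emph{Step 2: passing to a weighted $L^2$ norm.} We combine random rounding, as in \cite{NRT,CW}, with the separation argument of Pietsch \cite{Pi}.

Let $c^1,\dots,c^n\in X$ be continuous, with $\sum|c^i(t)|^2\le1$ for all $t$. Let $c=\sum\pm c^i$, with independent uniform signs. Hoeffding's inequality gives $\mathbb P(|c(t)|>r)\le4e^{-r^2/4}$. Set $r_0=4\sqrt{\log(1/\gamma)}$ and $\tilde c=c\,\mathbf 1_{\{|c|>r_0\}}$, so that $\mathbb E\|\tilde c\|_2^2\le C\gamma^2$.

The function $c'=c-\tilde c+\int_0^1\tilde c$ belongs to $X$. It satisfies $\|c'\|_\infty\le r_0+\|\tilde c\|_2$ and $\|c-c'\|_2\le\|\tilde c\|_2$. By \eqref{eq:cube},
\[
\sum_i\cB(c^i)=\mathbb E\,\cB(c)\le\mathbb E\,\cB(c')+C\gamma\le\Gamma,\qquad\Gamma:=C\gamma\log(1/\gamma).
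\]

Consider now the functions $t\mapsto\Gamma\sum|c^i(t)|^2-\sum\cB(c^i)$, for all finite families of continuous $c^i\in X$. They form a convex cone in $C[0,1]$, and we have shown that it contains no strictly negative function. By the Hahn--Banach theorem there is a probability measure $\nu$ such that $\cB(c)\le\Gamma\int|c|^2d\nu$ for all continuous $c\in X$.

The singular part of $\nu$ may be discarded. Indeed, given $c\in X$, set it to zero on a null set carrying the singular part. Approximate it in $L^2(dt+\nu)$ by continuous functions, and subtract constants to return to $X$. Let $\nu'$ be the density of the absolutely continuous part, and put $\lambda=2\Gamma(1+\nu')$. Then
\begin{equation}\label{eq:weight}
\int_0^1\lambda\le4\Gamma,\qquad\cB(c)\le\frac12\int_0^1\lambda|c|^2\quad\text{for }c\in X\cap L^2(\lambda\,dt).
\end{equation}

\emph{Step 3: a linear-quadratic problem.} Add a state $w_3$ with $\dot w_3=c_++c_-$ and $w_3(0)=0$. By \eqref{eq:weight}, the bounded form $\cB(c)-\int\lambda|c|^2$ is uniformly negative on the closed hyperplane $\{w_3(1)=0\}$ of $L^2(\lambda\,dt)$. Hence, for $N$ large enough, the form
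\begin{equation}\label{eq:LQ}
\cB(c)-\int_0^1\lambda|c|^2\,dt-Nw_3(1)^2
\end{equation}
is uniformly negative on the whole space.

Regard the maximization of \eqref{eq:LQ} as a control problem with state $y=(w_1,w_2,w_3)$ and costate $\eta=(\eta_1,\eta_2,\eta_3)$. Its Hamiltonian is
\[
\frac{l_+^2+l_-^2}{4\lambda}-C_1|w|^2,\qquad l_\pm=(\eta_1+w_2)\cdot H_x^\pm+\eta_2\cdot H_p^\pm+\eta_3.
\]
By uniform negativity, the value of the problem started at $(t_0,y_0)$ is bounded in modulus by a multiple of $|y_0|^2$, uniformly in $t_0$. As long as it exists, the backward solution of the Riccati equation represents this value, by completion of squares. It therefore stays bounded, and exists on all of $[0,1]$.

Let $v_\pm$ be the gradient of $l_\pm$ in $(y,\eta)$. Then $|v_\pm|\le C$, and
\[
v_+\cdot Jv_-=H_x^+\cdot H_p^--H_p^+\cdot H_x^-=2\nabla\Phi_\ell\cdot\dot z.
\]
The Hessian $A$ of the Hamiltonian satisfies $A+2C_1I\ge\frac1{2\lambda}\sum v_\pm\otimes v_\pm$. Lemma \ref{lem:frame}, with $n=2d+1$, gives $\int\lambda^{-1}|\Pi v_\pm|^2\le C$, with $C$ independent of $N$. By \eqref{eq:lag} and the Cauchy--Schwarz inequality,
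\[
\int_0^1|v_+\cdot Jv_-|\le C\sum_\pm\int_0^1|\Pi v_\pm|\le C\Bigl(\int_0^1\lambda\Bigr)^{1/2}\le C\sqrt\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
By Lemma \ref{lem:smooth} and \eqref{eq:dual}, it suffices to bound $|V[H_T]-V[H_0]|$ uniformly in the payoff and in small $\kappa$.

The right-hand side of \eqref{eq:parts} is $O(1)$ on optimal arcs. Lemma \ref{lem:classical} thus gives the bound $C\min\{1,T\}$. This proves the first bound in \eqref{eq:key1}, and all the claims when $\gamma>1/2$.

Let $\gamma\le1/2$. Equations \eqref{eq:parts} and \eqref{eq:close} and Lemma \ref{lem:C2} bound the derivative of $V[H_\ell]$ by $C\sqrt{\gamma\log(1/\gamma)}$. This proves \eqref{eq:key2}.

If $T^2\ge\gamma$, then \eqref{eq:comp} gives the bound $C\gamma\le C(\gamma T)^{2/3}$. Otherwise, set $\alpha=(T^2/\gamma)^{1/3}$ and $K_\ell=(1-\alpha)H_\ell+\alpha W_\ell$ for $\ell\in[T/2,T]$. Integrating by parts in
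\[
\partial_\ell H_\ell^\pm=\frac1{2\ell}\int_{-1}^1s(1\pm s)\,\partial_s\bigl[H(t+\ell s,z)-Q(z)\bigr]ds
\]
shows that $|\partial_\ell W_\ell|\le C\gamma/\ell$ on $Z$. By \eqref{eq:parts} and Lemma \ref{lem:lip},
\[
\Bigl|\frac d{d\ell}V[K_\ell]\Bigr|\le C\bigl(\alpha\gamma/T+\sqrt{\gamma/\alpha}\bigr).
\]
Also $|V[K_\ell]-V[H_\ell]|\le C\alpha\gamma$, by \eqref{eq:comp}. Therefore
\[
|V[H_T]-V[H_{T/2}]|\le C\bigl(\alpha\gamma+T\sqrt{\gamma/\alpha}\bigr)\le C(\gamma T)^{2/3}.
\]
Summing this estimate over $T,T/2,T/4,\dots$ completes the proof.
\end{proof}

\section{Averaging Differential Inclusions}\label{sec:inc}

As in \cite[Theorem 4.5]{Br}, we apply moving averages one after another. Each average brings the inclusion closer to $\bar F$, and by the key lemma this lowers the cost of the next one.

\begin{thm}\label{thm:iter}
Suppose $F(t,x)$ and $\bar F(x)$ satisfy Assumption \ref{ass:F}. Given $T_1,\dots,T_n>0$, set $F^0=F$ and $F^j=(F^{j-1})_{T_j}$. Let $\gamma_j>0$ satisfy $d_H(F^j(t,x),\bar F(x))\le\gamma_j$ for all $t$ and $x$. Then
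\[
d_H(R(F),R(\bar F))\le C\gamma_n+C\sum_{j=1}^n\min\{T_j,(\gamma_{j-1}T_j)^{2/3}\}.
\]
If the payoff satisfies $|\nabla^2\varphi|\le1$, then
\[
|V(F)-V(\bar F)|\le C\gamma_n+C\sum_{j=1}^nT_j\sqrt{\gamma_{j-1}\log(2+1/\gamma_{j-1})}.
\]
\end{thm}

\begin{proof}
Every $F^j$ satisfies Assumption \ref{ass:F} with the same $M$. Apply Lemma \ref{lem:key} to each step, and compare $F^n$ with $\bar F$ by \eqref{eq:fil}.
\end{proof}

Under the hypothesis of the next corollary, \cite[Theorem 4.1]{Br} gives the order $\e^{\beta/(1+\beta)}$.

\begin{cor}
Suppose $F$ and $\bar F$ satisfy Assumption \ref{ass:F}. Suppose that for some $0<\beta\le1$,
\[
\sup_{t,x}d_H(F_T(t,x),\bar F(x))=O(T^{-\beta})\qquad\text{as }T\to\infty.
\]
Then the reachable set of $\dot x\in F(t/\e,x)$ is within $O(\e^{2\beta/(2+\beta)})$ of $R(\bar F)$ if $\beta<1$, and within $O(\e^{2/3}\log(1/\e))$ if $\beta=1$. The constants also depend on $\beta$ and on the constant in the hypothesis.
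\end{cor}

\begin{proof}
Apply Theorem \ref{thm:iter} to $F(t/\e,x)$ with $T_j=2^j\e$. Moving averages commute and do not increase the distance to $\bar F$, so we may take $\gamma_j=C2^{-j\beta}$. Choose $2^n$ comparable to $\e^{-2/(2+\beta)}$.
\end{proof}

Three examples examine the tightness of the key lemma. In each, $x_0=0$ and the system has period $T$, so $F_T$ is its average $\bar F$. The first uses the following computation, which we need again in Section \ref{sec:app}.

\begin{lem}\label{lem:lock}
Let $b\ge6$ and $\Omega>0$. There is a function $y$ with $y(0)=0$ and $|\dot y|\le1$ such that
\[
\int_0^1\cos2\pi(\Omega t-by(t))\,dt\ge\tfrac1{36}\min\{1,b/\Omega\}.
\]
\end{lem}

\begin{proof}
If $\Omega\le b$, take $y=\Omega t/b$. Otherwise let $\vartheta=2\pi(\Omega t-by)$ and $\dot y=\frac12\cos\vartheta$. Then $\pi\Omega\le\dot\vartheta\le3\pi\Omega$. The angle makes at least $\Omega/3$ full turns, and each contributes at least $1/(3\Omega)$ to $\int\cos^2\vartheta\,dt$. Integrating the derivative of $\sin\vartheta$ gives
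\[
\Omega\int_0^1\cos\vartheta\,dt=\frac b2\int_0^1\cos^2\vartheta\,dt+\frac{\sin\vartheta(1)}{2\pi}\ge\frac b{18}-\frac1{2\pi}\ge\frac b{36}.\qedhere
\]
\end{proof}

\begin{example}
Let $\gamma\le1/36$ and
\[
\dot x_1=u,\qquad\dot x_2=\gamma\cos2\pi\bigl(t/T-x_1/\sqrt\gamma\bigr),\qquad|u|\le1.
\]
Assumption \ref{ass:F} holds with an absolute constant $M$. Averaged solutions have $x_2=0$, whereas Lemma \ref{lem:lock} gives a solution with $x_2(1)\ge\frac1{36}\min\{\gamma,T\sqrt\gamma\}$. Thus \eqref{eq:key2} is tight up to the logarithm for all $T\le\sqrt\gamma$, and \eqref{eq:key1} is tight at $\gamma=T^2$.
\end{example}

\begin{example}
Let $1/T$ be an integer, let $\gamma\le1$, and put $e(t)=(\cos(2\pi t/T),\sin(2\pi t/T))$. With $u$ in the unit disc, consider
\[
(\dot x_1,\dot x_2)=u,\qquad\dot x_3=x_1u_2-x_2u_1,\qquad\dot x_4=-\tfrac\gamma2|u-e(t)|,
\]
cut off outside a large ball. The control $u=e$ reaches $(0,0,T/(2\pi),0)$.

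Since $e$ has mean zero, averaged solutions satisfy $\dot x_4\le-\frac\gamma2|(\dot x_1,\dot x_2)|$. If the planar part of such a solution has length $L$, then $|x_3(1)|\le L^2$ and $x_4(1)\le-\gamma L/2$. The reachable sets are therefore at distance at least $\min\{T,\gamma\sqrt T\}/C$. Thus \eqref{eq:key1} is also tight at $\gamma=\sqrt T$, and \eqref{eq:key2} does not extend to reachable sets.
\end{example}

\begin{example}
Let $T\le1$, $\dot x_1=u$ and $\dot x_2=Tu\cos(2\pi t/T)$, with $|u|\le1$. Here $\gamma\le2T$, and $(0,2Tt/\pi)$ is an averaged solution. Integration by parts shows that every original solution has $|x_2(1)|\le(1+2\pi)\|x_1\|_\infty$. The solution sets are therefore at distance at least $T/C$, so neither improvement in the key lemma holds for them.
\end{example}

\section{Application to Multi-Frequency Control Systems}\label{sec:app}

We return to \eqref{eq:sys} and \eqref{eq:avg}, with $0<\e\le1/2$ and rationally independent $\omega\in\R^m$, $m\ge2$. Constants may now depend on $m$ as well.

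\begin{assumption}\label{ass:g}
The set $U$ is a compact metric space, and $g:\T^m\times\R^d\times U\to\R^d$ is continuous. The function $g$ is $C^2$ in $x$ and $C^2$ in $\theta$, and $g$, $D_xg$, $D_x^2g$, $D_\theta g$, $D_\theta^2g$ are bounded by $M$.
\end{assumption}

Our main results are the following three theorems.

\begin{thm}\label{thm:value}
Suppose Assumption \ref{ass:g} holds, and $\varphi$ is $C^2$ with $|\nabla\varphi|,|\nabla^2\varphi|\le1$. Then
\[
|V_\e-\bar V|\le C\,E_\omega(\e)\log^{3/2}\bigl(2/E_\omega(\e)\bigr),
\]
where $E_\omega$ is defined in \eqref{eq:E} and $C$ depends only on $d$, $m$ and $M$.
\end{thm}

\begin{thm}\label{thm:reach}
Suppose Assumption \ref{ass:g} and \eqref{eq:dioph} hold. Then, with $C$ depending also on $c_\omega$ and $\tau$,
\[
d_H(R_\e,\bar R)\le C\begin{cases}
\e^{2/(\tau+1)},&\tau>2,\\
\e^{2/3}\log(1/\e),&\tau=2,\\
\e^{4/(\tau+4)},&1\le\tau<2.
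\end{cases}
\]
\end{thm}

\begin{thm}\label{thm:lower}
For every $m\ge2$ there are a system of the form \eqref{eq:sum} in $\R^{m+3}$ satisfying Assumption \ref{ass:g}, and a quadratic function $\varphi$, such that
\[
V_\e-\bar V\ge\tfrac1{36}E_\omega(\e)
\]
for all rationally independent $\omega$ and all $\e$. The system is linear in $u$, analytic in $x$, and contains only first harmonics of the phases.
\end{thm}

The reachable sets lie in a fixed ball. After a cutoff and a rescaling, the quadratic function is therefore a payoff as in Theorem \ref{thm:value}. Hence this system also has $d_H(R_\e,\bar R)\ge E_\omega(\e)/C$.

For the upper bounds, we apply Theorem \ref{thm:iter} to $F(t,x)=\co g(\omega t/\e,x,U)$ and $\bar F=\bar G$, with
\[
T_j=\e/\delta_j,\qquad\delta_j=\min\{|k\cdot\omega|:0<|k|\le2^j\}.
\]
The support function of $\co g(\theta,x,U)$ is in general only Lipschitz in $\theta$. The rates for H\"older observables of Tu, Zhang and Zhu \cite{TZZ} would therefore give only half the exponent we need. We use instead that the support function is semiconvex. The analogous gain for quadrature of convex functions appears in \cite{KNP}, and our count of small divisors follows R\"ussmann \cite{Ru}.

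\begin{lem}\label{lem:gauge}
With this choice of $T_j$, we have $d_H(F^j(t,x),\bar G(x))\le C4^{-j}$ for all $j\ge0$, $t$ and $x$.
\end{lem}

\begin{proof}
We may assume $j\ge2$. Fix $x$ and a unit vector $p$, and let $h(\theta)=\max_up\cdot g(\theta,x,u)$, with mean $\bar h$. The function $h$ is Lipschitz, and for almost every $\theta$ and all $y\in\R^m$,
\begin{equation}\label{eq:semi}
h(\theta+y)\ge h(\theta)+\nabla h(\theta)\cdot y-M|y|^2.
\end{equation}

Let $\varrho\ge0$ be an even Schwartz function on $\R^m$ with integral one, whose Fourier transform is supported in $(-1,1)^m$. Put $\varrho_N(y)=N^m\varrho(Ny)$ and $C_2=M\int|y|^2\varrho$. Define
\begin{align*}
h^+(\theta)&=\int h(\theta+y)\varrho_N(y)\,dy+C_2N^{-2},\\
h^-(\theta)&=\int\bigl(h(\theta-y)+\nabla h(\theta-y)\cdot y\bigr)\varrho_N(y)\,dy-C_2N^{-2}.
\end{align*}
These are trigonometric polynomials with frequencies $|k|<N$ and means $\bar h\pm C_2N^{-2}$. By \eqref{eq:semi}, $h^-\le h\le h^+$, so $\|h^\pm-h\|_1=C_2N^{-2}$. Taking $N=|k|$ shows that $|\hat h(k)|\le C|k|^{-2}$. It follows that $|\widehat{h^\pm}(k)|\le C|k|^{-2}$ for all $N$ and all $k\ne0$.

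The support function of $F^j(t,x)$ at $p$ equals $\int h\,d\nu$, where $\nu$ is a probability measure on $\T^m$ with
\[
|\hat\nu(k)|\le\prod_{l=1}^j\min\Bigl\{1,\frac{\delta_l}{2\pi|k\cdot\omega|}\Bigr\}.
\]
Let $0\le i\le j-2$. The numbers $k\cdot\omega$ with $|k|\le2^i$, including zero, are at least $\delta_{i+1}$ apart. Keeping only the factors with $l>i$, we obtain
\[
\sum_{0<|k|\le2^i}|\hat\nu(k)|\le2\sum_{r=1}^\infty(2\pi r)^{i-j}\le C(2\pi)^{i-j}.
\]
Take $N=2^{j-2}$ and sum over dyadic shells. Since $2\pi>4$,
\[
\Bigl|\int h^\pm d\nu-\bar h\Bigr|\le C4^{-j}+C\sum_{i=0}^{j-2}4^{-i}(2\pi)^{i-j}\le C4^{-j}.
\]
As $h^-\le h\le h^+$, the same bound holds for $h$. Taking the supremum over $p$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
Write $E=E_\omega(\e)\le1$. Let $n$ be the largest integer with $4^{-n}>E$, or $n=0$ if $E=1$. Then $4^{-n}\le4E$.

For $1\le j\le n$, choose $k$ attaining $\delta_j$. Since $|k|^{-2}\ge4^{-j}>E$, the definition of $E$ forces $\e/(|k|\delta_j)\le E$. Thus $T_j\le2^jE$. Theorem \ref{thm:iter} and Lemma \ref{lem:gauge} now give
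\[
|V_\e-\bar V|\le C4^{-n}+C\sum_{j=1}^nT_j2^{-j}\sqrt j\le CE\,(1+n^{3/2}).
\]
Since $n\le\log(1/E)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reach}]
Now $T_j\le C\e2^{j\tau}$. Choose $2^n$ comparable to $\e^{-1/(\tau+1)}$. Theorem \ref{thm:iter} and Lemma \ref{lem:gauge} give
\[
d_H(R_\e,\bar R)\le C\e^{2/(\tau+1)}+C\sum_{j=1}^n\min\Bigl\{\e2^{j\tau},\bigl(\e2^{j(\tau-2)}\bigr)^{2/3}\Bigr\}.
\]
For $\tau>2$ the second expression grows geometrically, and its last term is of order $\e^{2/(\tau+1)}$. For $\tau=2$ it equals $\e^{2/3}$ for every $j$. For $\tau<2$ the first expression grows and the second decays geometrically. They cross at $2^j=\e^{-1/(\tau+4)}$, where both equal $\e^{4/(\tau+4)}$.
\end{proof}

Using only the bound $O(T_j)$ at each step would give the weaker order $\e^{2/(\tau+2)}$.

For the lower bound, we let the shared control assemble an arbitrary combination frequency $k\cdot\omega$ out of first harmonics. A variance penalty in the payoff prevents the averaged system from gaining by switching between different $k$.

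\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $k\in\Z^m\setminus\{0\}$ and $\xi=(\theta,y)\in\T^{m+1}$, set
\[
\Psi_k(\xi)=|k|^{-2}\cos2\pi\bigl(k\cdot\theta-6|k|y\bigr).
\]
These functions are uniformly bounded in $C^2$. For $\zeta\in\T^{m+1}$ put
\[
\Psi_{k,\zeta}(\xi)=\Psi_k(\zeta)+\sum_{i=1}^{m+1}\Bigl(\partial_i\Psi_k(\zeta)\frac{\sin2\pi(\xi_i-\zeta_i)}{2\pi}-B\bigl(1-\cos2\pi(\xi_i-\zeta_i)\bigr)\Bigr).
\]
We have $1-\cos2\pi s\ge8s^2$ for $|s|\le1/2$. By Taylor's formula, there is $B=B(m)$ such that $\Psi_{k,\zeta}\le\Psi_k$ for all $k$ and $\zeta$. Equality holds at $\xi=\zeta$.

Let $n_k$ be the largest power of two not exceeding $|k|$, and let $s_k=6(k,1)/n_k\in\R^{m+1}$. These vectors are bounded, and
\begin{equation}\label{eq:sep}
|s_k-s_{k'}|\ge3/\min\{n_k,n_{k'}\}\qquad\text{for }k\ne k'.
\end{equation}
Consider the system with state $(y,r,\sigma)\in\R\times\R\times\R^{m+1}$, starting at the origin,
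\[
\dot y=v,\qquad\dot r=\Psi_{k,\zeta}(\omega t/\e,y)-|s_k|^2,\qquad\dot\sigma=s_k,
\]
where $v\in[-1,1]$, $k$ and $\zeta$ are controlled. Let $\varphi=r+|\sigma|^2$.

The right-hand side is a combination of $1$, $\cos2\pi\xi_i$ and $\sin2\pi\xi_i$, with a bounded vector $u$ of coefficients. Let $U$ be the closure of the set of these vectors. The system then has the required form.

Fix $k$ with $k\cdot\omega>0$, and hold this control constant. Take $y$ from Lemma \ref{lem:lock}, with $b=6|k|$ and $\Omega=k\cdot\omega/\e$, and let $\zeta(t)=(\omega t/\e,y(t))$. The value of $\varphi$ at time $1$ is
\[
\int_0^1\Psi_k(\omega t/\e,y(t))\,dt\ge\frac1{36}\min\Bigl\{\frac1{|k|^2},\frac\e{|k||k\cdot\omega|}\Bigr\}.
\]
The right-hand side is even in $k$, so $V_\e\ge E_\omega(\e)/36$.

It remains to show that $\bar V\le0$. Take an averaged solution, and let $\sigma_*=\sigma(1)$. Its value of $\varphi$ is
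\[
\int_0^1\bigl(\dot r+2\sigma_*\cdot\dot\sigma-|\sigma_*|^2\bigr)dt\le\int_0^1\int_{\T^m}\sup_k\bigl(\Psi_k(\theta,y(t))-|s_k-\sigma_*|^2\bigr)\,d\theta\,dt.
\]
Recall that $|\Psi_k|\le n_k^{-2}$. If $|s_k-\sigma_*|\ge1/n_k$ for all $k$, the integrand is non-positive.

Otherwise $|s_{k'}-\sigma_*|<1/n_{k'}$ for some $k'$. By \eqref{eq:sep}, every other $k$ has $|s_k-\sigma_*|\ge2/\min\{n_k,n_{k'}\}$. The supremum is then at most $\Psi_{k'}(\theta,y(t))$, which has mean zero in $\theta$. In both cases the integral is non-positive.
\end{proof}

\begin{cor}
Consider systems satisfying Assumption \ref{ass:g}, with $C^2$ payoffs. Constants may depend on $\omega$, the system and the payoff.
\begin{enumerate}
\item For almost every $\omega$ and every $a<2/m$, we have $|V_\e-\bar V|=O(\e^a)$, with a constant depending on $a$. If $m\ge3$, the same holds for $d_H(R_\e,\bar R)$.
\item Suppose $\omega$ is badly approximable, that is, \eqref{eq:dioph} holds with $\tau=m-1$. If $m\ge4$, both errors are $O(\e^{2/m})$. If $m=2$, then $|V_\e-\bar V|=O(\e\log^{3/2}(1/\e))$.
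\item For the system of Theorem \ref{thm:lower} and every rationally independent $\omega$, both errors are at least a positive multiple of $\e^{2/m}$. If $|k\cdot\omega|=O(|k|^{-\tau})$ along an infinite sequence of $k$, where $\tau\ge1$, they are not $o(\e^{2/(\tau+1)})$. They are not $O(\e)$ unless $m=2$ and $\omega$ is badly approximable.
\end{enumerate}
\end{cor}

\begin{proof}
Condition \eqref{eq:dioph} implies $E_\omega(\e)=O(\e^{2/(\tau+1)})$, and almost every $\omega$ satisfies it for every $\tau>m-1$. Theorems \ref{thm:value} and \ref{thm:reach} give (1) and (2).

By the pigeonhole principle, for each integer $N\ge1$ there is $k$ with $0<|k|\le N$ and $|k\cdot\omega|\le N^{1-m}\sum|\omega_i|$. Taking $N=\lceil\e^{-1/m}\rceil$ bounds $E_\omega(\e)$ below by a multiple of $\e^{2/m}$. For the second claim in (3), take $\e=|k|^{-\tau-1}$ along the given sequence. Finally, $E_\omega(\e)/\e\to\sup_k(|k||k\cdot\omega|)^{-1}$ as $\e\to0$. This limit is finite only if $m=2$ and $\omega$ is badly approximable.
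\end{proof}

\end{document}
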